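\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Campaigning on Society Graphs\\ under Stochastic Opinion Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study election campaigns in a society of $n$ voters of $\tau$ types, in which individual voters change their opinions at random. Suppose that, in each of $k$ synchronous rounds, every voter reacts to a poll of $r$ voters from her closed neighborhood in the society graph, and that the voting rule is described by linear conditions. We find a campaign within the budget whose winning probability is within an additive $\eps$ of the optimum. The algorithm is deterministic, polynomial in $\log n$, and fixed-parameter tractable in $\tau$, $k$, $r$, $1/\eps$, and the description of the rule. With open neighborhoods the problem is NP-hard for three candidates, eight types, and one round. If every campaign action fails with probability bounded away from zero, it becomes tractable again, for all semialgebraic processes and rules. Finally, for the Independent Cascade and Linear Threshold models run to completion, and monotone semialgebraic winning conditions, we give a randomized scheme that is polylogarithmic in $n$ for fixed $\tau$ and exceeds the budget by at most one seed per type.
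\end{abstract}

\section{Introduction}

A political campaign reaches most voters at second hand, through people whom it has already persuaded. Planning for this is computationally hard when the social network is given voter by voter~\cite{BE,WV}. Faliszewski, Gonen, Kouteck\'y, and Talmon~\cite{FGKT} showed that it becomes fixed-parameter tractable (FPT) when the voters are grouped into a few types and the network, called a \emph{society graph}, connects the types. Their algorithm reads the number $n$ of voters in binary. However, their diffusion is deterministic, and all voters of a type move together. They identify determinism as the drawback of their approach and ask for a model with randomness built in. The question matters because many of the standard models of influence are random at the level of individuals. These include the voter model, majority of a random sample, Independent Cascade, and Linear Threshold.

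The obvious ways of adding randomness fail. If we sample all the coin tosses in advance, then voters of one type stop being interchangeable, and the number of types grows with $n$. If we replace the random moves by their expectations, then we get a nonlinear integer program, which is NP-hard for a constant number of types (Remark~\ref{rem:meanfield}). Nor can we search a coarse grid of campaigns, because the winning probability can rise from nearly $0$ to nearly $1$ when we bribe $O(\sqrt n)$ more voters, or even one more.

We show that the stochastic problem is nevertheless tractable, and that the noise is the reason. Under natural conditions, a nonlinear effect comes with enough noise to hide the arithmetic structure that would make it hard. Whatever the noise does not hide is linear, and integer programming can handle it.

Below, $\tau$ is the number of types and $L$ is the length of the input in bits. A campaign is \emph{$\eps$-optimal} if its winning probability is at least the best one achievable within the budget, minus $\eps$. Our results are the following.

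\begin{enumerate}
\item For $k$ synchronous rounds of a semialgebraic process of \emph{bounded influence}, and a voting rule described by linear conditions, we give a deterministic FPT algorithm that finds an $\eps$-optimal campaign within the budget (Theorem~\ref{thm:main}). Every process in which voters react to a poll of $r$ members of their closed neighborhood has bounded influence. For these processes the running time is $g\cdot L^{O(1)}$, where $g$ depends only on $\tau$, $k$, $r$, $\eps$, and the description of the rule. The FPT result of~\cite{FGKT} for synchronous majority diffusion is a special case.

\item Some restriction is needed. If voters poll their \emph{open} neighborhoods, then the problem is NP-hard for Plurality with three candidates, eight types, and one round (Theorem~\ref{thm:hard}).

\item This hardness relies on perfectly reliable bribes. If every action fails with probability at least $\delta>0$, then the FPT scheme, with $1/\delta$ as a further parameter, extends to all semialgebraic processes and rules (Theorem~\ref{thm:uncertain}). In this setting we can also approximate the value of the game between two adaptive campaigns (Corollary~\ref{cor:game}).

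\item For the Independent Cascade and Linear Threshold models we need no bound on the number of rounds, provided that the winning condition is monotone and semialgebraic, of some size $S$. A randomized algorithm finds an $\eps$-optimal seed set in expected time $(S\log n/\eps)^{f(\tau)}L^{O(1)}$, exceeding the budget by at most one seed per type (Theorem~\ref{thm:cascade}). The same holds for all monotone semialgebraic threshold models, and for this wider class it is NP-hard to avoid the extra seeds (Proposition~\ref{prop:hardcascade}).
\end{enumerate}

These guarantees hold for every $n$, for types of arbitrarily different sizes, and arbitrarily close to ties and to critical points of the diffusion. The dependence on the parameters is very large, so the results classify the problems and do not give practical algorithms.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:structure} proves two structural properties of winning probabilities. Section~\ref{sec:complexity} contains the hardness result and the main algorithm. Section~\ref{sec:general} treats unreliable actions and cascades, and Section~\ref{sec:outlook} lists open problems.

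\section{Related Work}\label{sec:related}

\subsection{Diffusion in Social Networks}

Kempe, Kleinberg, and Tardos~\cite{KKT} studied seed selection under the Independent Cascade and Linear Threshold models, and defined the general threshold model that we use in Section~\ref{sec:cascades}. Wilder and Vorobeychik~\cite{WV} applied the Independent Cascade model to elections on arbitrary networks. They approximate the expected change in the margin of victory, and show that the winning probability is hard to approximate. Cor\`o et al.~\cite{Coro} treat scoring rules, and Castiglioni et al.~\cite{Cast} prove further inapproximability results. All these papers work with an explicit network. Erol, Parise, and Teytelboym~\cite{EPT} study seeding in the limit of large networks, whereas we must also account for fluctuations that vanish in such a limit.

\subsection{Bribery in Elections}

We describe campaigns as moves between voter types, following Knop, Kouteck\'y, and Mnich~\cite{KKM}. This covers shift and swap bribery~\cite{EFS}. The work closest to ours is that of Faliszewski et al.~\cite{FGKT} and its extension to several campaigns by Kouteck\'y and Talmon~\cite{KT}. Their algorithms handle deterministic processes described by linear constraints. Kouteck\'y et al.~\cite{KMVS} recently studied bribery in a continuum of voters. Chen et al.~\cite{Chen} gave an additive approximation algorithm for bribing unreliable voters, without diffusion. We know of no earlier approximation scheme for campaigning under voter-level random diffusion whose running time is polylogarithmic in $n$.

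\subsection{Other Related Work}

Several of our tools have a history. Splitting binomial distributions into a sparse and a Gaussian regime is familiar from the work of Daskalakis and Papadimitriou~\cite{DP}. Koiran~\cite{Koiran} and Karpinski and Macintyre~\cite{KM} approximate volumes by definable functions. Our rounding uses sign-compatible decompositions, as in the proximity theorem of Cook et al.~\cite{CGST}. The description of an epidemic by sorted thresholds is due to Sellke~\cite{Sellke}. Optimization over sampled scenarios is used in~\cite{WV} and suggested in~\cite{FGKT}; our contribution to it is a way to compress a scenario to polylogarithmic size.

\section{Formal Model and Combinatorial Problem}\label{sec:model}

We write $[\tau]=\{1,\dots,\tau\}$. The letter $f$ denotes a computable function, which may change from one occurrence to the next. All numbers are encoded in binary, $L$ is the length of the input, $n\ge2$, and $0<\eps\le 1/2$.

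\subsection{Voter Types, Societies, and Society Graphs}

There are $m$ candidates, among them a preferred candidate $p$. Each voter has one of $\tau$ \emph{types}, which determines her preference order and may record other features. A \emph{society} is a vector $x\in\N^\tau$ with $\sum_i x_i=n$. A \emph{society graph} is a graph on $[\tau]$, possibly directed. We write $N(i)$ for the open neighborhood of type $i$ and $N[i]=N(i)\cup\{i\}$ for the closed one.

\subsection{Formulas and Voting Rules}

A \emph{formula of size $S$}, where $S\ge2$, is a Boolean combination of at most $S$ polynomial inequalities of degree at most $S$ with rational coefficients. The lengths of the coefficients count toward $L$ and not toward $S$. A set is \emph{semialgebraic} if a formula defines it, and a function is semialgebraic if its graph is. A \emph{step function} takes finitely many rational values in $[0,1]$ and has semialgebraic level sets. Its size is the total size of their formulas.

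\begin{fact}[see~\cite{BPR}]\label{fact:qe}
Consider a first-order formula over the reals with $d$ variables in total, size $S$, and coefficients of at most $L$ bits. In time $S^{f(d)}L^{O(1)}$ one can compute an equivalent quantifier-free formula of size $S^{f(d)}$ with coefficients of $S^{f(d)}L$ bits. In the same time one can list all sign patterns of its polynomials, with an algebraic sample point for each.
\end{fact}

Within the same bounds we can therefore substitute semialgebraic functions into a step function, average $S$ step functions, and maximize or minimize over some of the variables under semialgebraic constraints. Each result is a step function. We can also find a maximizer and its integer part.

To allow divisibility conditions, we fix a modulus $Q\le S$ and write $\hat x=(x,\,x\bmod Q)$. A function or property of societies is called semialgebraic if it is so as a function of $\hat x$. A \emph{linear test with bound $A$} has the form $a\cdot x\ge c$ or $a\cdot x\equiv c\pmod Q$, where $a\in\{-A,\dots,A\}^\tau$ and $c\in\Z$.

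\begin{definition}
A voting rule $\calR$ is \emph{semialgebraic} if the set of societies in which $p$ is a (possibly tied) winner is given by a formula. It is \emph{linear with bound $A\ge1$} if this set is given by a Boolean combination of linear tests with bound $A$.
\end{definition}

Plurality, Borda, Copeland, Maximin, STV, and Kemeny are linear, with $Q=1$ and with $S$ and $A$ bounded in terms of $m$ and $\tau$. By quantifier elimination for Presburger arithmetic, the same holds, for a suitable $Q$, for every ILP-expressible rule of~\cite{FGKT} whose defining system depends only on the candidates and the types.

\subsection{Diffusion of Preferences}

A \emph{process} is given by semialgebraic functions $\pi_{ij}$ such that $(\pi_{ij}(x))_{j\in[\tau]}$ is a probability vector for every type $i$ and society $x$. In one \emph{round} starting from $x$, each voter of type $i$ independently takes type $j$ with probability $\pi_{ij}(x)$. The election is held after $k$ rounds. We write $V(x)$ for the probability that $p$ wins when the first round starts from $x$.

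\begin{example}[\bf Polling]
In a \emph{closed $r$-polling process}, a voter of type $i$ draws $r$ voters uniformly, with replacement, from those whose type lies in $N[i]$. If she sees the types $a_1,\dots,a_r$, then she takes type $j$ with probability $T(i,a_1,\dots,a_r,j)$, for an arbitrary rational table $T$. She may copy one voter, follow the majority of her poll, or adopt its Kemeny ranking. The table can also make her stubborn or prone to error. An \emph{open} polling process uses $N(i)$ instead, and a voter with nobody to poll keeps her type.
\end{example}

A count with mean $\mu$ typically fluctuates by at most about $\sqrt\mu$, so we measure influence on the square-root scale. Let $\sqrt x=(\sqrt{x_1},\dots,\sqrt{x_\tau})$.

\begin{definition}[\bf Bounded influence]
A process has \emph{influence at most $\Lambda\ge1$, with bound $A$}, if it comes with a list of at most $S$ linear tests with bound $A$ such that
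\[
 \Bigl|\sqrt{x_i\pi_{ij}(x)}-\sqrt{x'_i\pi_{ij}(x')}\Bigr|\le\Lambda\,\bigl\|\sqrt x-\sqrt{x'}\bigr\|_2
\]
for all $i,j$ and all societies $x,x'$ that agree on these tests.
\end{definition}

A deterministic process in which linear tests decide where each type moves has influence $1$. The majority diffusion of~\cite{FGKT} is of this kind.

\begin{proposition}\label{prop:poll}
Every closed $r$-polling process has influence at most $2r+1$, with no tests.
\end{proposition}

\begin{proof}
If $x_i=0$ or $x'_i=0$, then the left-hand side is at most $|\sqrt{x_i}-\sqrt{x'_i}|$. Otherwise let $\mu=\sum_{a\in N[i]}x_a$ and $u=(\sqrt{x_a/\mu})_{a\in N[i]}$, and define $u'$ from $x'$ in the same way. These are unit vectors, and $\|u-u'\|_2\le2\|\sqrt x-\sqrt{x'}\|_2/\sqrt\mu$. We have $\sqrt{\pi_{ij}(x)}=\|\Psi u^{\otimes r}\|_2$, where $\Psi$ is diagonal with entries $\sqrt{T(i,\cdot,j)}\le1$. Hence the left-hand side is at most $|\sqrt{x_i}-\sqrt{x'_i}|+r\sqrt{x_i}\,\|u-u'\|_2$. Since the neighborhood is closed, $x_i\le\mu$, and the claim follows.
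\end{proof}

\subsection{Bribery in Society Graphs}

Moving one voter from type $i$ to type $j$ costs $c_{ij}\in\N\cup\{\infty\}$, where $c_{ii}=0$. A \emph{campaign} for a society $w$ is a nonnegative integer vector $\beta$, indexed by the pairs $(i,j)$ of finite cost, with $\sum_j\beta_{ij}=w_i$ for every $i$. It costs $\sum c_{ij}\beta_{ij}$ and produces the society $x(\beta)$ given by $x(\beta)_j=\sum_i\beta_{ij}$.

\begin{quote}
\textsc{$\calR$-Stochastic Bribery in Society Graphs ($\calR$-SBSG)}\\
\textbf{Input:} A society $w$, a candidate $p$, a process, a number $k$ of rounds, costs, a budget $b$, and an accuracy $\eps$.\\
\textbf{Task:} Find a campaign $\beta$ of cost at most $b$ with $V(x(\beta))\ge\OPT-\eps$, where $\OPT$ is the largest winning probability of a campaign of cost at most $b$.
\end{quote}

From now on, $S$ bounds the sizes of all formulas and lists of tests in the input.

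\section{Winning Probabilities and Their Stability}\label{sec:structure}

The exact value of $V(x)$ may have a number of digits that is exponential in $L$. We first show that $V$ is uniformly close to a step function whose size does not depend on $n$. This needs no continuity of the process. The reason is that a step function of one variable has few pieces, so its expectation barely changes if we change the distribution function slightly.

\begin{lemma}\label{lem:avg}
Let $U(z,y,y')$ be a step function on $\R^d\times\R^2$, let $N(z)$ and $q(z)$ be semialgebraic functions, all of size at most $S$, and let $0<\delta\le1/2$. In time $(S/\delta\eps)^{f(d)}L^{O(1)}$ we can compute a step function $U'$ such that
\[
 \bigl|U'(z)-\mathbb E\,U(z,Y,Y\bmod Q)\bigr|\le\eps,\qquad Y\sim\Bin(\lfloor N(z)\rfloor,q(z)),
\]
whenever $N(z)\ge0$ and $0\le q(z)\le1-\delta$. Its size is $(S/\delta\eps)^{f(d)}$, and the lengths of the coefficients grow by at most this factor.
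\end{lemma}

\begin{proof}
Let $\gamma$ be a sufficiently small constant multiple of $\delta\eps/S^3$, with $1/\gamma$ an integer. We replace the law of $(Y,Y\bmod Q)$ by a law with few atoms. There are three cases.

\emph{Case 1: $N\le\gamma^{-3}$.} We keep the exact law. There are at most $\gamma^{-3}+1$ values of $\lfloor N\rfloor$, and for each of them the probabilities are polynomials in $q$.

\emph{Case 2: $N>\gamma^{-3}$ and $Nq(1-q)<\gamma^{-2}$.} Then $q\le\gamma/\delta$ and $Nq\le\gamma^{-2}/\delta$. In total variation, $Y$ is within $q$ of the Poisson law with mean $\lfloor N\rfloor q$~\cite{BH}, which is within $q$ of the Poisson law with mean $Nq$. We condition the latter on being at most $\gamma^{-3}$. By Markov's inequality the total error is at most $3\gamma/\delta$. The resulting probabilities are rational functions of $Nq$.

\emph{Case 3: $N>\gamma^{-3}$ and $Nq(1-q)\ge\gamma^{-2}$.} Choose rationals $\zeta_1,\dots,\zeta_{1/\gamma}$ whose empirical distribution function is within $O(\gamma)$ of the standard normal one. Let $\tilde Y$ be uniform on the points $Nq+\zeta_t\sqrt{Nq(1-q)}$. Replacing $\lfloor N\rfloor$ by $N$ changes the mean and the variance by at most $1$. So, by the Berry--Esseen theorem, $\Pr[Y\in I]=\Pr[\tilde Y\in I]+O(\gamma)$ for every interval $I$, and every atom of $Y$ has mass $O(\gamma)$. Since the law of $Y$ is unimodal, every residue $\rho$ satisfies
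\[
 \Pr[Y\in I,\ Y\equiv\rho\ (\mathrm{mod}\ Q)]=\Pr[\tilde Y\in I]/Q+O(\gamma).
\]
For fixed $z$ and $\rho$, the line splits into at most $2S^2+1$ intervals and points on which $U(z,\cdot,\rho)$ is constant. Thus using $\tilde Y$ with an independent uniform residue changes the expectation by $O(QS^2\gamma)$.

In all cases the new expectation is within $\eps/2$ of the true one. It is a weighted sum of $O(Q\gamma^{-3})$ step functions of $z$. On each sign pattern of their polynomials, and for each value of $\lfloor N\rfloor$ in Case~1, it is a single rational function of $N$ and $q$ of degree $O(\gamma^{-3})$. We round it down to a multiple of $1/\lceil2/\eps\rceil$ and apply Fact~\ref{fact:qe}.
\end{proof}

\begin{proposition}\label{prop:step}
For every semialgebraic rule and process, we can compute in time $(S/\eps)^{f(\tau,k)}L^{O(1)}$ a step function $\tilde V$ of size $(S/\eps)^{f(\tau,k)}$ such that $|\tilde V(\hat x)-V(x)|\le\eps$ for all societies $x$.
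\end{proposition}

\begin{proof}
A round can be generated by fewer than $\tau^2$ binomial draws. For each $i$ and each $j<\tau$ in turn, we split the still unassigned voters of type $i$ into those who take type $j$ and the rest. We let the draw count the less likely of the two outcomes, so that $q\le1/2$. The parameters of each draw are semialgebraic functions, of size $S^{f(\tau)}$, of $\hat x$ and of the earlier draws of the round with their residues. After the last draw, the same is true of the next society and its residues.

Start from the indicator of the winning set, and eliminate the draws from the last to the first by Lemma~\ref{lem:avg}, with $\delta=1/2$ and accuracy $\eps/(k\tau^2)$. At all arguments that can occur in the process, the errors add up to at most $\eps$.
\end{proof}

Next we show that, under bounded influence, moving a few voters matters only if a linear test can detect it. Let $\calC$ consist of $0$ and the constants $c$ of all inequality tests of the rule and of the process. Fix $D\ge1$. We call an ordered pair $(x,x')$ of societies \emph{$M$-close} if $\|x-x'\|_1\le D$, $x\equiv x'\pmod Q$, and
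\begin{equation}\label{eq:close}
 a\cdot x=a\cdot x'\quad\text{or}\quad|a\cdot x-c|>M
 \qquad\text{for all }a\in\{-A,\dots,A\}^\tau,\ c\in\calC .
\end{equation}

\begin{lemma}\label{lem:stable}
Let the rule be linear and let the process have influence at most $\Lambda$, both with bound $A$. There is a computable $M\le(SA\Lambda D/\eps)^{f(\tau,k)}$ such that $|V(x)-V(x')|\le\eps$ for every $M$-close pair $(x,x')$.
\end{lemma}

\begin{proof}
The societies of an $AD$-close pair agree on all tests of the rule and of the process. Let $M'\ge AD$ and $M\ge2M'$. We couple one round from an $M$-close pair $(x,x')$ so that the resulting pair $(X,X')$ is $M'$-close, except with probability
\begin{equation}\label{eq:fail}
 O\bigl(\tau^{3/2}\Lambda DM^{-1/2}\bigr)+(2A+1)^\tau|\calC|\cdot O\bigl(AM^{-1/2}+\sqrt\tau M'M^{-1/4}\bigr).
\end{equation}
The lemma follows by choosing $k$ successive values of $M$, starting from $M'=AD$, each of which makes~\eqref{eq:fail} at most $\eps/k$.

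\emph{The coupling.} Apply~\eqref{eq:close} to the unit vectors and $c=0$. For each $i$ we get $x_i=x'_i$ or $x_i>M$, and hence $\|\sqrt x-\sqrt{x'}\|_2\le D/\sqrt M$. Let $\sigma(i)$ be a type $j$ that maximizes $\pi_{ij}(x)$, so that $\pi_{i\sigma(i)}(x)\ge1/\tau$. Let $Y_i$ be the vector that counts the voters going from $i$ to each $j\ne\sigma(i)$. We compare its laws under $x$ and $x'$ in two steps.

First we change the number of voters from $x_i$ to $x'_i$ and keep the probabilities. The likelihood ratio of the law of $Y_i$ for $N-1$ voters to its law for $N$ voters is $Z/\mathbb EZ$, where $Z\sim\Bin(N,\pi_{i\sigma(i)}(x))$ counts those of the $N$ voters who go to $\sigma(i)$. So the two laws are within $\sqrt{\tau/N}$ in total variation. We make at most $D$ such changes, all with $N\ge M/2$.

Then we change the probabilities. Since $x$ and $x'$ agree on all tests,
\[
 \sqrt{x'_i}\,\Bigl|\sqrt{\pi_{ij}(x)}-\sqrt{\pi_{ij}(x')}\Bigr|\le(\Lambda+1)D/\sqrt M .
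\]
Squared Hellinger distance is subadditive over independent voters, so this step costs at most $\sqrt\tau(\Lambda+1)D/\sqrt M$ in total variation.

Thus all the vectors $Y_i$ can be made equal in the two copies, except with the first probability in~\eqref{eq:fail}. When they are equal,
\[
 X'-X=\sum_i(x'_i-x_i)\,e_{\sigma(i)},
\]
where $e_j$ is the $j$-th unit vector. This difference has $\ell_1$-norm at most $D$ and is divisible by $Q$.

\emph{The linear tests.} Fix $a$ and $c$, and put $a^\sigma_i=a_{\sigma(i)}$. When the coupling succeeds, $a\cdot(X'-X)=a^\sigma\cdot(x'-x)$. If this number is zero, there is nothing to prove. Otherwise $|a^\sigma\cdot x-c|>M$ by~\eqref{eq:close}. Write $a\cdot X=a^\sigma\cdot x+\sum_v\xi_v$, where $\xi_v=a_j-a_{\sigma(i)}$ if voter $v$ goes from $i$ to $j$. The $\xi_v$ are independent integers with $|\xi_v|\le2A$ and $\Pr[\xi_v=0]\ge1/\tau$. Let $R=\sum_v\Pr[\xi_v\ne0]$.

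If $R\le\sqrt M$, then Markov's inequality gives $|\sum_v\xi_v|\le M/2$, and so $|a\cdot X-c|>M'$, except with probability $4A/\sqrt M$.

If $R>\sqrt M$, we use the Kolmogorov--Rogozin inequality~\cite{Rogozin}: for independent integer variables,
\[
 \max_y\Pr\Bigl[\sum_v\xi_v=y\Bigr]=O\Bigl(\Bigl(\sum_v\bigl(1-\max_y\Pr[\xi_v=y]\bigr)\Bigr)^{-1/2}\Bigr).
\]
The term of voter $v$ on the right is at least $\Pr[\xi_v\ne0]/\tau$. Hence $\Pr[|a\cdot X-c|\le M']=O(M'\sqrt{\tau/R})$. A union bound over $a$ and $c$ gives~\eqref{eq:fail}.
\end{proof}

\section{Complexity of Stochastic Campaigning}\label{sec:complexity}

\subsection{General Intractability of SBSG}

Proposition~\ref{prop:step} lets us evaluate any given campaign. Finding a good one can still be hard, because a large group that watches a small one measures it very precisely.

\begin{theorem}\label{thm:hard}
For Plurality with three candidates, eight types, and one round of an open $2$-polling process, it is NP-hard to distinguish $\OPT\ge0.99$ from $\OPT\le0.01$.
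\end{theorem}

\begin{proof}
Given positive integers $\alpha_1,\alpha_2,\alpha_3$, it is NP-complete to decide whether
\[
 \Delta(u,v)=\alpha_1u^2+\alpha_2v-\alpha_3
\]
has a zero in $\N^2$~\cite{MA}. Every zero satisfies $u+v\le B$, where $B=\alpha_3$. Put $\mu=2B$, $Z=2(\alpha_1\mu^2+\alpha_2\mu+\alpha_3)$, $R=10^4Z$, and $N=RZ$.

The candidates are $p,d_1,d_2$. Types $1$ and $2$ have $B$ voters each, who vote $d_1\succ d_2\succ p$. At unit cost such a voter can be moved to the initially empty type $1'$ or $2'$, respectively, which votes $d_1\succ p\succ d_2$. No other bribes are allowed, and the budget is $2B$. Type $F$ has $N$ voters who rank $d_2$ first, and the initially empty type $F'$ ranks $d_1$ first. Two more types contribute $2B$ votes for $d_2$ and $2B+N/2+R/2$ votes for $p$.

The neighbors of $F$ are $1,1',2,2'$, and only voters of type $F$ react to their polls. Let $I_1$ indicate that both polled voters have type $1'$, and let $I_2$ indicate that the first has type $2'$. The voter moves to $F'$ with probability
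\[
 \tfrac12+(\alpha_1\mu^2I_1+\alpha_2\mu I_2-\alpha_3)/Z\in[0,1].
\]
If we bribe $u$ voters of type $1$ and $v$ voters of type $2$, then the number of voters who move is $Y\sim\Bin(N,\frac12+\Delta(u,v)/Z)$. Candidate $p$ wins exactly if $|Y-N/2|\le R/2$. The mean of $Y$ is $N/2+R\Delta(u,v)$, and its standard deviation is at most $R/200$. By Chebyshev's inequality, $Y$ is within $R/10$ of its mean except with probability $1/400$. In that event $p$ wins if and only if $\Delta(u,v)=0$.
\end{proof}

\begin{remark}\label{rem:meanfield}
Consider the same construction with closed polling, $N=2$, $\mu=2B+2$, and $2B+1$ votes for $p$. If we replace the random moves by their expectations, then $Y=1+2\Delta(u,v)/Z$, and $p$ is a tied winner exactly if $\Delta(u,v)=0$. So the noiseless version of closed polling is NP-hard for eight types. We now show that the stochastic version is tractable.
\end{remark}

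\subsection{Fixed-Parameter Tractability of SBSG}

Vectors are \emph{sign-compatible} if they lie in a common closed orthant. We need the following property of Graver bases. The number of terms is due to Seb\H{o}~\cite{Sebo} and the norm bound to Eisenbrand et al.~\cite{EHK}.

\begin{fact}\label{fact:graver}
Let $E$ be an integer matrix with at most $s$ rows, $d$ columns, and entries of absolute value at most $A$. Every integer vector in the kernel of $E$ is a positive integer combination of at most $2d$ sign-compatible integer vectors from this kernel, each of $\ell_1$-norm at most $(2sA+1)^s$.
\end{fact}

\begin{theorem}\label{thm:main}
Let $\calR$ be linear and let the process have influence at most $\Lambda$, both with bound $A$. Then $\calR$-SBSG can be solved deterministically in time $(SA\Lambda/\eps)^{f(\tau,k)}L^{O(1)}$.
\end{theorem}

\begin{proof}
We average $\tilde V$ over a small box of campaigns, maximize the average over the reals, and round down. Averaging makes the rounding harmless, and Lemma~\ref{lem:stable} makes the averaging harmless for a suitable box. We obtain error $4\eps$, which suffices after rescaling $\eps$.

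Compute $\tilde V$ by Proposition~\ref{prop:step}, and let $S_1$ be its size. Campaigns have $d\le\tau^2$ coordinates. Set
\[
 H=\lceil2dS_1^2/\eps\rceil,\qquad G=(4\tau A+1)^{2\tau},\qquad D=2dHQG,
\]
and take $M$ from Lemma~\ref{lem:stable} for this $D$.

\emph{Frames.} A \emph{system} consists of the equations $\sum_j\beta_{ij}=w_i$ and at most $\tau$ equations $a\cdot x(\beta)=h$, where $a\in\{-A,\dots,A\}^\tau$ and $h$ is an integer within $M$ of some element of $\calC$. For each system we find a cheapest nonnegative integer solution $\beta^*$, if there is one, by Lenstra's algorithm~\cite{Lenstra}. A \emph{frame} consists of:
\begin{enumerate}
\item a campaign $\beta^0$ within $\ell_1$-distance $D$ of one of the $\beta^*$, and
\item sign-compatible integer vectors $g_1,\dots,g_t$, where $0\le t\le2d$, each with zero row sums, nonnegative cost, and $\ell_1$-norm at most $QG$.
\end{enumerate}
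There are $(SA\Lambda/\eps)^{f(\tau,k)}$ frames, and we try them all.

\emph{Optimizing in a frame.} For $\lambda\in\R^t$ let $\beta(\lambda)=\beta^0+\sum_l\lambda_lg_l$. Let $P$ be the set of $\lambda$ such that all $\lambda_l\ge H$, $\beta(\lambda)\ge0$, and $\beta(\lambda)$ costs at most $b$. We skip the frame if $P$ is empty. If $\lambda\in P$ and $\lambda'$ is an integer vector with $0\le\lambda'\le\lambda$, then $\beta(\lambda')$ is a campaign within the budget. Indeed, it lies coordinatewise between $\beta^0$ and $\beta(\lambda)$, and it costs no more than $\beta(\lambda)$.

We keep only the frames in which all $g_l$ are divisible by $Q$. Let $\mathcal Z=\{0,\dots,H-1\}^t$ and
\[
 U(\lambda)=\tilde V\bigl(x(\beta(\lambda)),\ x(\beta^0)\bmod Q\bigr),\qquad
 \bar U(\lambda)=H^{-t}\sum_{z\in\mathcal Z}U(\lambda-z).
\]
At integer points, $U$ is the value of $\tilde V$ on the corresponding society. By Fact~\ref{fact:qe} we find a maximizer $\lambda$ of $\bar U$ on $P$, and we record the campaigns $\beta(\lfloor\lambda\rfloor-z)$ for $z\in\mathcal Z$. At the end we return the recorded campaign with the largest value of $\tilde V$.

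\emph{The rounding error.} On any line, $U$ has at most $S_1^2$ breakpoints. When we round one coordinate of $\lambda$ down, the $H$ points $\lambda-z$ on a line in that direction sweep pairwise disjoint segments. So at most $S_1^2$ of them change their value. Therefore $\bar U(\lfloor\lambda\rfloor)\ge\bar U(\lambda)-tS_1^2/H\ge\bar U(\lambda)-\eps$. It follows that the returned campaign wins with probability at least $\max_P\bar U-2\eps$, for every frame that we kept.

\emph{A good frame exists.} Let $\beta^{\mathrm{opt}}$ be an optimal campaign and $x^{\mathrm{opt}}=x(\beta^{\mathrm{opt}})$. Call $a\in\{-A,\dots,A\}^\tau$ \emph{tight} if $|a\cdot x^{\mathrm{opt}}-c|\le M$ for some $c\in\calC$. Choose a maximal linearly independent set of tight vectors, and consider the system with the equations $a\cdot x(\beta)=a\cdot x^{\mathrm{opt}}$ for these vectors. Each of its solutions satisfies this equation for every tight $a$.

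Let $\beta^*$ be the solution computed for this system. By Fact~\ref{fact:graver}, $\beta^{\mathrm{opt}}-\beta^*=\sum_l\mu_l\kappa_l$, with at most $2d$ positive integers $\mu_l$ and sign-compatible kernel vectors $\kappa_l$ of norm at most $G$. Each $\beta^*+\kappa_l$ lies between $\beta^*$ and $\beta^{\mathrm{opt}}$, so it is a nonnegative solution. As $\beta^*$ is cheapest, $\kappa_l$ has nonnegative cost.

For each $l$ with $\mu_l\ge QH$, put $g_l=Q\kappa_l$ and $\lambda^{\mathrm{opt}}_l=\lfloor\mu_l/Q\rfloor$. Obtain $\beta^0$ by adding to $\beta^*$ the remainders of these terms and all the other terms. This is a frame that we kept, $\lambda^{\mathrm{opt}}\in P$, and $\beta(\lambda^{\mathrm{opt}})=\beta^{\mathrm{opt}}$. For $z\in\mathcal Z$, the society $x(\beta(\lambda^{\mathrm{opt}}-z))$ is within distance $D$ of $x^{\mathrm{opt}}$, is congruent to it modulo $Q$, and agrees with it on all tight vectors. So the pair is $M$-close, and Lemma~\ref{lem:stable} gives $\bar U(\lambda^{\mathrm{opt}})\ge\OPT-2\eps$.
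\end{proof}

Together with Proposition~\ref{prop:poll}, the theorem gives the following.

\begin{corollary}
For closed $r$-polling processes and linear rules, $\calR$-SBSG is FPT with respect to $\tau$, $r$, $k$, $1/\eps$, and the size and bound of the rule. In particular, if the types are the preference orders and $\calR$ is Plurality, Borda, Copeland, Maximin, STV, or Kemeny, then it is FPT with respect to $m+r+k+1/\eps$.
\end{corollary}

For a deterministic process, $V$ takes only the values $0$ and $1$, so $\eps=1/2$ gives an exact algorithm. Synchronous majority diffusion stops within $\tau$ rounds~\cite{FGKT}, so we recover the theorem that it is FPT with respect to $m$.

\section{Model Generalizations}\label{sec:general}

\subsection{Unreliable Actions and Competing Campaigns}

We call the actions \emph{$\delta$-unreliable} if, for $i\ne j$, each of the $\beta_{ij}$ targeted voters moves to type $j$ independently with a given probability $q_{ij}\le1-\delta$, and keeps her type otherwise. The briber pays in either case, and winning probabilities now include this randomness. We assume $0<\delta\le1/2$.

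\begin{theorem}\label{thm:uncertain}
With $\delta$-unreliable actions, $\calR$-SBSG can be solved deterministically in time $(S/\delta\eps)^{f(\tau,k)}L^{O(1)}$ for every semialgebraic rule and process.
\end{theorem}

\begin{proof}
Allow real values $\beta_{ij}\ge0$ for $i\ne j$, subject to $\sum_{j\ne i}\beta_{ij}\le w_i$ and to the budget. Let such a vector produce the society $X=w+\sum_{i\ne j}Y_{ij}(e_j-e_i)$, with independent $Y_{ij}\sim\Bin(\lfloor\beta_{ij}\rfloor,q_{ij})$. The value $\tilde V(\hat X)$ from Proposition~\ref{prop:step} is a step function of the $Y_{ij}$ and their residues. Fewer than $\tau^2$ applications of Lemma~\ref{lem:avg}, with suitable accuracies, give a step function of $\beta$ that is within $\eps/2$ of the winning probability of $\lfloor\beta\rfloor$ on the whole polytope. We maximize it by Fact~\ref{fact:qe} and round the maximizer down, which does not increase the cost.
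\end{proof}

The argument extends to a stochastic version of the games of Kouteck\'y and Talmon~\cite{KT}. Before each of the $k$ rounds, first the briber and then an opponent observe the society and both remaining budgets, and run a campaign. Each has her own costs and one budget for the whole game. The opponent minimizes the probability that $p$ wins.

\begin{corollary}\label{cor:game}
If the rule and the process are semialgebraic and both players have $\delta$-unreliable actions, then the value of this game can be computed within $\eps$ in time $(S/\delta\eps)^{f(\tau,k)}L^{O(1)}$.
\end{corollary}

\begin{proof}
Let the players choose real vectors $\beta$, pay for $\beta$, and obtain the effect of $\lfloor\beta\rfloor$. By backward induction, a larger remaining budget never hurts its owner. So paying for fractional parts is useless, and the value is unchanged. Now approximate the value at each stage, from the last to the first, by a step function of $\hat x$ and the two budgets. We use Lemma~\ref{lem:avg} for each random draw and Fact~\ref{fact:qe} for each maximum or minimum. There are $O(k\tau^2)$ operations, and their errors add up.
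\end{proof}

\subsection{Cascades without a Deadline}\label{sec:cascades}

A cascade may last for $n^{\Omega(1)}$ rounds, so the number of rounds is not a useful parameter for it. We use monotonicity instead.

The briber activates $s_i\le w_i$ \emph{seeds} of each type $i$, at cost $\sum_ic_is_i$. Every other voter has an independent threshold, uniform in $(0,1)$. Let $y$ be the vector of the current numbers of active voters. A voter of type $i$ becomes active for good once $F_i(y)$ reaches her threshold, where the \emph{activation function} $F_i\colon\prod_j[0,w_j]\to[0,1]$ is nondecreasing. The cascade runs until nothing changes. The Linear Threshold model is the case $F_i(y)=\min(1,\sum_jq_{ji}y_j)$. The Independent Cascade model, with transmission probabilities $q_{ji}$ between voters of types $j$ and $i$, has the same final law as the case $F_i(y)=1-\prod_j(1-q_{ji})^{y_j}$~\cite{KKT}.

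Candidate $p$ wins if the final $y$ lies in a semialgebraic set $W\subseteq\prod_j[0,w_j]$. We assume that $W$ is \emph{monotone}: if $y\in W$ and $y'\ge y$, then $y'\in W$. This holds for scoring rules, Copeland, and Maximin when active voters shift $p$ upward. As before, $\OPT$ is the largest winning probability at cost at most $b$.

\begin{proposition}\label{prop:hardcascade}
For Plurality with three candidates, seven types, and nondecreasing quadratic activation functions, it is NP-hard to distinguish $\OPT\ge0.99$ from $\OPT\le0.01$.
\end{proposition}

\begin{proof}
Take $\Delta$ and $B$ as in Theorem~\ref{thm:hard}, and let the budget be $B$. Three types have $B$ voters each, unit cost, activation function $0$, and $p$ ranked first. Let $u,v,t$ be their numbers of seeds. All other types cost $B+1$ per seed. Put $e=(2\alpha_1B+\alpha_2)(B-u-v-t)$, so that $e\ge0$ within the budget. The functions $F_1=\frac12+\Delta/Z$ and $F_2=\frac12-(\Delta+e)/Z$ are nondecreasing on $[0,B]^3$, and we choose an integer $Z$ for which they take values in $[0,1]$. Let $R=10^4Z$ and $N=RZ$.

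For $i=1,2$, add a type of $N$ voters with activation function $F_i$, who vote for $d_i$ and switch to $p$ when active. Add also a type of $3B+N/2-R/2$ voters for $d_i$ with activation function $0$. If $Y_i+N/2$ voters leave $d_i$, then $p$ wins exactly if $2Y_1+Y_2\ge-R/2$ and $Y_1+2Y_2\ge-R/2$. With probability at least $0.99$, the variables $Y_1$ and $Y_2$ are within $R/10$ of $R\Delta$ and $-R(\Delta+e)$. Then $p$ wins exactly if $\Delta\ge e$ and $-\Delta\ge2e$, that is, if $\Delta=e=0$.
\end{proof}

One extra seed per type removes this obstacle.

\begin{theorem}\label{thm:cascade}
Let $W$ be monotone and semialgebraic of size $S$. Let the activation functions be nondecreasing and semialgebraic of size $S$, or those of the Independent Cascade model. There is a randomized algorithm with expected running time $(S\log n/\eps)^{f(\tau)}L^{O(1)}$ that returns seeds of cost at most $b+\sum_ic_i$. With probability at least $1-\eps$, their winning probability is at least $\OPT-\eps$.
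\end{theorem}

\begin{proof}
It suffices to achieve errors $O(\eps)$. Let $\ell=\log(2n\tau/\eps)$. Until the last step we assume that the $F_i$ are semialgebraic.

\emph{Step 1: Certificates of defeat.} Fix integer seeds $s$. Let $N_i=w_i-s_i$, and let $\theta_{i,1}\le\dots\le\theta_{i,N_i}$ be the thresholds of type $i$. Candidate $p$ loses if and only if some integer vector $h$ with $0\le h_i\le N_i$ satisfies
\begin{equation}\label{eq:block}
 s+h\notin W,\quad\text{and for every }i,\quad h_i=N_i\ \text{ or }\ \theta_{i,h_i+1}>F_i(s+h).
\end{equation}
Indeed, if $p$ loses, then the final state gives such an $h$. Conversely, given $h$, the cascade never exceeds $s+h$, and $W$ is monotone.

\emph{Step 2: Shifting the thresholds.} Call $\arcsin\sqrt\theta$ the \emph{angle} of $\theta\in[0,1]$. Write the inequalities in~\eqref{eq:block} in terms of angles. Let $\mathcal L_\pm(s)$ be the event that some $h$ satisfies~\eqref{eq:block} after we add $\pm\eta/\sqrt{N_i+1}$ to all threshold angles of each type $i$. Here $\eta$ is a small constant multiple of $\eps/(\tau\ell)$.

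The angle of a uniform threshold has density $g(\phi)=\sin2\phi$ on $[0,\pi/2]$. A shift by a small $t>0$ changes this law by $O(t^2\log(1/t))$ in squared Hellinger distance. To see this, note that the points within $2t$ of an endpoint carry mass $O(t^2)$, and that at distance $z$ from the nearer endpoint the squared derivative of $\sqrt g$ is $O(1/z)$. Summing over the voters, the joint law of all angles changes by $O(\eta\sqrt{\tau\log(n/\eta)})\le\eps$ in total variation. Hence
\begin{equation}\label{eq:shift}
 \bigl|\Pr[\mathcal L_\pm(s)]-\Pr[p\text{ loses with seeds }s]\bigr|\le\eps .
\end{equation}

\emph{Step 3: Scenarios.} A \emph{scenario} consists, for each type, of two independent random walks $\Gamma,\bar\Gamma$ that start at $0$ and have standard exponential steps. We suppress the type in the notation. For an integer $N\ge0$ and a rank $u\in\{0,\dots,N+1\}$, let $\nu=\lceil(N+1)/2\rceil$, $\bar\nu=N+1-\nu$, and $\bar u=N+1-u$. Define
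\begin{equation}\label{eq:spacings}
\begin{aligned}
 X&=\Gamma(\min(u,\nu))+\bar\Gamma(\bar\nu)-\bar\Gamma(\min(\bar u,\bar\nu)),\\
 \bar X&=\bar\Gamma(\min(\bar u,\bar\nu))+\Gamma(\nu)-\Gamma(\min(u,\nu)),
\end{aligned}
\qquad \theta(N,u)=\frac{X}{X+\bar X}.
\end{equation}
List the first $\nu$ steps of $\Gamma$, followed by the first $\bar\nu$ steps of $\bar\Gamma$ in reverse order. Then $X$ is the sum of the first $u$ entries, and $\bar X$ is the sum of the others. So $\theta(N,1),\dots,\theta(N,N)$ are distributed as $N$ sorted uniform variables~\cite{Devroye}. One scenario thus defines the events $\mathcal L_\pm(s)$ for all $s$ at once.

\emph{Step 4: Compressing a scenario.} Let $\eta'$ be a small constant multiple of $\eta$, and let $H=\lceil(C\ell/\eta')^2\rceil$ for a large constant $C$. Take a grid that contains the integers up to $4H$, continues by $u\mapsto u+\lfloor u/H\rfloor$, and ends once it reaches $n+1$. It has $O(H\log n)$ points. Let $G$ and $\bar G$ interpolate $\Gamma$ and $\bar\Gamma$ linearly between the grid points.

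Call a scenario \emph{good} if each of its walks $\Gamma$, with interpolation $G$, satisfies $\Gamma(1)\ge\eps/\tau$ and
\begin{equation}\label{eq:good}
 |G(u)-\Gamma(u')|\le\eta'\sqrt u,\qquad\Gamma(u')\ge u/2
\end{equation}
for all real $u\in[H,n+1]$ and all integers $u'$ with $|u-u'|\le1$. A scenario is good with probability $1-O(\eps)$. Indeed, by Bernstein's inequality and a union bound, with this probability every block of $j$ consecutive steps among the first $O(n)$ has sum $j+O(\ell\sqrt j)$. The grid points next to $u$ are within $O(u/H)$ of $u'$, so the error in~\eqref{eq:good} is $O(\ell\sqrt{u/H})$.

Call a real $N\ge0$ \emph{admissible} if it is an integer or exceeds $3H$. For admissible $N$ and real $u\in[0,N+1]$, define $\tilde\theta(N,u)$ by~\eqref{eq:spacings} with $G,\bar G$ in place of $\Gamma,\bar\Gamma$, and with $\nu=\bar\nu=(N+1)/2$ if $N>3H$. Say that a real $u$ \emph{matches} an integer $u'$ if $u=u'$, or if $N>3H$, $u\ge H$, and $|u-u'|\le1$.

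\medskip\noindent\textbf{Claim.} \emph{Let the scenario be good, let $N\le n$ be admissible, and let $N'=\lfloor N\rfloor$. If $u$ matches $u'$ and $N+1-u$ matches $N'+1-u'$, then the angles of $\tilde\theta(N,u)$ and $\theta(N',u')$ differ by at most $\eta/(2\sqrt{N'+1})$.}

\medskip
For $N\le3H$ the two values are equal, so let $N>3H$. Write $X$ for the exact sum and $\tilde X$ for the compressed one. Every argument of $G$ or $\bar G$ in~\eqref{eq:spacings} matches the corresponding argument of the walk. If $u\le\nu-2$, then $\tilde X=G(u)$ and $X=\Gamma(u')$, and these are equal or satisfy~\eqref{eq:good}. If $u>\nu-2$, then~\eqref{eq:good} gives $|\tilde X-X|\le3\eta'\sqrt{N+1}$ and $X\ge(N+1)/8$. In both cases the square roots of $X$ and $\tilde X$ differ by $O(\eta')$. By symmetry the same holds for $\bar X$. The angle of $\theta(N',u')$ is the polar angle of the vector $(\sqrt{\bar X},\sqrt X)$, whose length is at least $\sqrt{(N+1)/2}$. So the angles differ by $O(\eta'/\sqrt{N+1})$, which proves the claim.

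The algorithm samples only the increments of the walks between grid points. They are independent gamma variables, and each can be sampled to $O(\ell)$ bits in expected time polynomial in $\ell$ by rejection~\cite{Devroye}. We round the increments up. In a good scenario $X+\bar X\ge\eps/\tau$, so $O(\ell)$ bits suffice for the claim to hold after rounding, with the bound $\eta/\sqrt{N'+1}$.

\emph{Step 5: Real certificates.} Let $s\in\prod_i[0,w_i]$ be a real vector for which every $N_i=w_i-s_i$ is admissible. Call a real vector $h$ with $0\le h_i\le N_i$ admissible if, for every $i$:
\begin{itemize}
\item $h_i$ is an integer whenever $N_i\le3H$ or $h_i\le H$, and
\item $N_i-h_i$ is an integer whenever it is at most $H$.
\end{itemize}
Let $\tilde{\mathcal L}(s)$ be the event that some admissible $h$ satisfies~\eqref{eq:block}, with $\tilde\theta(N_i,h_i+1)$ in place of $\theta_{i,h_i+1}$. Integrality is required only of numbers up to $3H$. So, for a given scenario, $\tilde{\mathcal L}(s)$ is a first-order formula with $O(\tau)$ variables and size polynomial in $S$, $\tau$, $H$, and $\log n$. In a good scenario,
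\begin{equation}\label{eq:sandwich}
 \mathcal L_-(\lceil s\rceil)\Rightarrow\tilde{\mathcal L}(s),
 \qquad\text{and}\qquad
 \tilde{\mathcal L}(s)\Rightarrow\mathcal L_+(s)\ \text{ if $s$ is integral.}
\end{equation}

For the first implication, let $h'$ be a certificate for $\lceil s\rceil$, and put $N'_i=\lfloor N_i\rfloor$. Set $h_i=h'_i$ if $h'_i\le N'_i/2$, and $h_i=h'_i+N_i-N'_i$ otherwise. Then $h$ is admissible, the ranks $h_i+1$ and $h'_i+1$ meet the conditions of the claim, and $h'_i=N'_i$ implies $h_i=N_i$. Moreover, $s+h\le\lceil s\rceil+h'$. As $W$ and the $F_i$ are monotone, $h$ is a certificate for $\tilde{\mathcal L}(s)$.

For the second implication, round a certificate $h$ down. If $h_i$ is not an integer, then $N_i>3H$, $h_i>H$, and $N_i-h_i>H$. So the claim applies again, and monotonicity shows that $\lfloor h\rfloor$ is a certificate for $\mathcal L_+(s)$.

\emph{Step 6: The algorithm.} Sample $O(\tau\ell/\eps^2)$ compressed scenarios. The fraction of them in which $\tilde{\mathcal L}(s)$ holds is a step function of $s$. By Fact~\ref{fact:qe}, minimize it over the real vectors $s$ of cost at most $b$ with admissible $N_i$, and return $\lceil s\rceil$. The cost and the running time are as claimed.

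There are at most $(n+1)^\tau$ integer seed vectors. By Hoeffding's inequality, with probability at least $1-\eps$, all events $\mathcal L_\pm(\cdot)$ have frequencies within $\eps$ of their probabilities, and all but an $O(\eps)$ fraction of the scenarios are good. Let $s^{\mathrm{opt}}$ be optimal. By~\eqref{eq:sandwich} and the choice of $s$, the frequencies of
\[
 \mathcal L_-(\lceil s\rceil),\qquad\tilde{\mathcal L}(s),\qquad\tilde{\mathcal L}(s^{\mathrm{opt}}),\qquad\mathcal L_+(s^{\mathrm{opt}})
\]
are then nondecreasing up to $O(\eps)$. By~\eqref{eq:shift}, the seeds $\lceil s\rceil$ win with probability at least $\OPT-O(\eps)$.

\emph{Step 7: Independent Cascade.} Capping all $q_{ji}$ at $1-\eps/n^2$ changes the outcome with probability at most $\eps$. Then $F_i(y)=1-\exp(-\sum_ja_{ji}y_j)$ with $a_{ji}=-\ln(1-q_{ji})$. Let $P_J$ be the Taylor polynomial of the exponential function of degree $J$. We have $|1/P_J(z)-e^{-z}|\le2^{-\Omega(J)}$ for all $z\ge0$. For $z\le J/6$ this follows from the tail of the series, and beyond that point both functions are decreasing and already this small.

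Take $J=O(\ell)$ and nonnegative rational approximations $\tilde a_{ji}$. The functions $\tilde F_i(y)=1-1/P_J(\sum_j\tilde a_{ji}y_j)$ are nondecreasing, semialgebraic of size $O(\ell)$, and within $\eps/n$ of the $F_i$. The winning event for $F$ lies between the winning events for $\tilde F$ with all thresholds shifted by $\pm\eps/n$. Such a shift changes the joint law of the thresholds by at most $\eps$ in total variation. So it suffices to run the algorithm on $\tilde F$.
\end{proof}

\section{Outlook}\label{sec:outlook}

Grouping voters into types keeps campaigning tractable when individuals behave randomly, under the conditions stated in Theorems~\ref{thm:main}, \ref{thm:uncertain}, and~\ref{thm:cascade}. Several questions remain open.

\begin{description}
\item[Asynchronous Diffusion.] Theorem~\ref{thm:main} concerns synchronous rounds. If $kn$ random voters update one after another, then the expected outcome follows a differential equation whose solution need not be semialgebraic. Is campaigning still FPT with $n$ in binary?

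\item[Cascades.] Proposition~\ref{prop:hardcascade} does not cover the Independent Cascade and Linear Threshold models themselves. Can the extra seeds be avoided for them, and can the exponent of $\log n$ be made independent of $\tau$? It is also open whether Theorem~\ref{thm:cascade} extends to nonmonotone rules such as STV.

\item[Accuracy.] The exponent of $1/\eps$ in our bounds depends on the parameters. It would be valuable to make it constant, and to obtain multiplicative guarantees for candidates whose chances are small.
\end{description}

\end{document}
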